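\documentclass{article}
\usepackage{a4wide,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\inbox}[1]{\par\medskip\noindent
  \framebox[\textwidth]{\parbox{0.95\textwidth}{#1}}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\oT}[1]{\omega_{T,#1}}
\newcommand{\oN}[1]{\omega_{N,#1}}
\newcommand{\sT}{s_{T,k}}
\newcommand{\sN}{s_{N,k}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\ktan}{\kappa_{\rm tan}}
\newcommand{\bktan}{\bar\kappa_{\rm tan}}
\newcommand{\bkgap}{\bar\kappa_{\rm gap}}

\title{A multiplier-free complexity proof for an objective-function-free\\
       algorithm in constrained optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the $\mathcal{O}(1/\sqrt{k+1})$ rate established by
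Bellavia, Gratton, Morini and Toint for ADIC, an objective-function-free
algorithm for problems with equality and inequality constraints. Progress is
measured by the penalty function $f+\rho\|c\|$, so that Lagrange multipliers
never appear. The argument reduces to one estimate for each type of step and
one telescoping sum. It needs neither a full-rank Jacobian nor bounds on the
constraints and their Jacobian, and it does not worsen the (corrected)
constants of the original bound.
\end{abstract}

\noindent{\small{\bf Keywords:} objective-function-free optimization, AdaGrad,
exact penalty function, worst-case complexity.}

\section{Introduction}

Objective-function-free methods choose their steps from derivative information
alone, which is attractive when function values are noisy or unavailable.
Because they never test for descent, their analysis must find a quantity that
decreases without being monitored. This note considers the choice of that
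quantity for the problem
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x) \quad\mbox{subject to}\quad c(x)=0,\quad x\ge 0,
\end{equation}
where $f$ and $c$ are smooth, with values in $\R$ and $\R^m$
($1\le m\le n$). The ADIC algorithm of Bellavia, Gratton, Morini and Toint
\cite{BGMT} approaches \eqref{problem} by switching between normal steps and
AdaGrad-like tangential steps. Their main result \cite[Theorem~3.12]{BGMT}
states that the sum of a dual criticality measure and the constraint
violation, averaged over iterations $0$ to $k$, is
$\mathcal{O}(1/\sqrt{k+1})$. Its proof goes through ten lemmas and relies on
the Lyapunov function
\begin{equation}\label{psi}
\psi(x)=f(x)+\widehat\lambda(x)^Tc(x)+\bar\rho\,\|c(x)\|,
\end{equation}
where $\widehat\lambda(x)$ is the least-squares multiplier. Much of the work
consists in showing that $\widehat\lambda$ is bounded and Lipschitz
continuous, and in following its variation along each step.

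The function \eqref{psi} comes from the analysis of the equality-constrained
case by Gratton and Toint \cite{GT25}. There, the normal step is orthogonal to
the nullspace of the Jacobian, and the multiplier term cancels its first-order
effect on $f$. Our starting point is that this term no longer helps for ADIC.
The normal step need not be orthogonal to the nullspace, so its effect on $f$
has to be paid for by the penalty term anyway, while the tangential step
leaves $c$ unchanged to first order. We therefore delete the multiplier. We
also treat all iterations in a single sum, which makes separate complexity
analyses of the normal and tangential subsequences unnecessary.

The tools we use are known. The function $f+\rho\|c\|$ is the exact penalty
function of Eremin and Zangwill (see \cite{Burke,HM}), and its $\ell_1$ form
underlies the stochastic SQP method of \cite{BCRZ}. Penalty functions that
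appear only in the analysis are the ``ghost penalties'' of \cite{FKLS}. The
closest work in this respect is that of O'Neill \cite{ONeill}, who analyzes in
this way an SQP method with AdaGrad-norm stepsizes, for equality constraints
with full-rank Jacobians. The scalar inequalities for these stepsizes are
standard (see \cite{WWB} and \cite[Lemmas~3.6 and 3.8]{BGMT}). The estimates
of $\|c\|$ along the two steps, and the use of the switching test in both
directions, come from \cite{BGMT,GT25}. Everything needed is proved below.
Stochastic objectives are studied in \cite{GT26}; we consider neither that
setting nor the proofs given there.

Section~\ref{s:algo} recalls the algorithm, and Section~\ref{s:proof} contains
the entire proof. Section~\ref{s:compare} relates the assumptions and
constants to those of \cite{BGMT}, which need two corrections. Some
conclusions are drawn in Section~\ref{s:concl}.

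\medskip\noindent{\bf Notations:} We write $\|\cdot\|$ for the Euclidean norm
and the matrix norm it induces, $g$ for the gradient of $f$ and $J$ for the
Jacobian of $c$. Their values at an iterate $x_k$ are $g_k$ and $J_k$, and
$c_k=c(x_k)$. By convention, $0\log 0=0$.

\section{The ADIC framework}\label{s:algo}

The algorithm depends on a dual criticality measure $\omega_T$ and a primal
one $\omega_N$, both nonnegative, whose values at $x_k$ are denoted by
$\oT{k}$ and $\oN{k}$. We restate \cite[Algorithm~2.1]{BGMT} in its general
form, without specifying the measures or the way the steps are obtained.

\inbox{{\bf Algorithm 2.1: ADIC}
\begin{description}
\item[Step 0: Data.] Take $x_0\ge0$, $\beta,\eta>0$, $\theta_T,\theta_N\ge1$
and $\kappa_t,\kappa_n,\varsigma\in(0,\frac12]$. Start with $k=0$ and
$\Gamma_0=0$.
\item[Step 1: Switching test.] Let
$\alpha_k=\eta/(\varsigma+\Gamma_k+\oT{k}^2)^{1/2}$ and check whether
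\begin{equation}\label{switch}
\oN{k}\le\beta\alpha_k\oT{k}.
\end{equation}
\item[Step 2: Normal step.] This step is mandatory if \eqref{switch} fails and
optional otherwise. It is any $\sN$ with $x_k+\sN\ge0$,
\begin{equation}\label{normal}
\|\sN\|\le\theta_N\oN{k},\qquad
\tfrac12\|c(x_k+\sN)\|^2\le\tfrac12\|c_k\|^2-\kappa_n\oN{k}^2.
\end{equation}
When it is skipped, $\sN=0$. In both cases, $x_k^+=x_k+\sN$.
\item[Step 3: Tangential step.] When \eqref{switch} holds, let
$\Gamma_{k+1}=\Gamma_k+\oT{k}^2$ and take any $\sT$ with $x_k+\sT\ge0$,
\begin{equation}\label{tangential}
J_k\sT=0,\qquad g_k^T\sT\le-\kappa_t\alpha_k\oT{k}^2,\qquad
\|\sT\|\le\theta_T\alpha_k\oT{k}.
\end{equation}
When it fails, $\Gamma_{k+1}=\Gamma_k$ and $\sT=0$.
\item[Step 4: Update.] Let $x_{k+1}=x_k^++\sT$ and repeat from Step~1 with
$k+1$ in place of $k$.
\end{description}}

To handle all iterations at once, we set $w_k=\sqrt{\varsigma+\Gamma_k}$ and
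\[
\nu_k=\begin{cases}\oN{k}&\mbox{if a normal step is taken,}\\
0&\mbox{otherwise,}\end{cases}
\qquad
\tau_k=\begin{cases}\oT{k}&\mbox{if \eqref{switch} holds,}\\
0&\mbox{otherwise.}\end{cases}
\]
Then $w_0=\sqrt\varsigma$ and, for every $k\ge0$,
\begin{equation}\label{w}
w_{k+1}^2=w_k^2+\tau_k^2
\quad\mbox{and}\quad
\alpha_k\tau_k=\frac{\eta\,\tau_k}{w_{k+1}}.
\end{equation}

\section{Worst-case complexity analysis}\label{s:proof}

Let $\X$ be a convex set containing all the points $x_k$ and $x_k^+$. In
\cite{BGMT} this set is the positive orthant (see Section~\ref{ss:ass}). The
following assumptions hold throughout this section. They keep the labels they
have in \cite{BGMT}, whose AS.3--AS.5 are not needed.
\begin{description}
\item[AS.0:] $f$ and $c$ are of class $C^1$ in a neighbourhood of $\X$.
\item[AS.1:] $f\ge\flow$ on $\X$.
\item[AS.2:] $\|g\|\le\kappa_g$ on $\X$.
\item[AS.6:] $g$ is $L_g$-Lipschitz on $\X$.
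\item[AS.7:] $J$ is $L_J$-Lipschitz on $\X$.
\item[AS.8:] $\oN{k}\ge\xi\|c_k\|$ for all $k$, with a fixed $\xi\in(0,1]$.
\item[AS.9:] $\oT{k}\le\kappa_\omega$ for all $k$.
\end{description}
Our Lyapunov function is
\begin{equation}\label{phi}
\phi(x)=f(x)+\rho\|c(x)\|,
\quad\mbox{where}\quad
\rho=\frac{\kappa_g\theta_N+\eta}{\kappa_n\xi}.
\end{equation}

\subsection{Descent along the normal step}

The weight $\rho$ is chosen so that the gain in feasibility outweighs any
increase in $f$.

\inbox{\begin{lemma}\label{l:normal}\rm
For every $k\ge0$, \ $\phi(x_k^+)\le\phi(x_k)-\eta\,\nu_k$.
\end{lemma}}

\begin{proof}
If $\nu_k=0$, then $\sN=0$ and there is nothing to prove. Otherwise
\eqref{normal} holds with $\oN{k}=\nu_k>0$, which forces $c_k\ne0$. By
\eqref{normal} and AS.8,
\[
\|c_k\|\,\|c(x_k^+)\|
\le\tfrac12\|c_k\|^2+\tfrac12\|c(x_k^+)\|^2
\le\|c_k\|^2-\kappa_n\nu_k^2
\le\|c_k\|\big(\|c_k\|-\kappa_n\xi\nu_k\big),
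\]
so that $\|c(x_k^+)\|\le\|c_k\|-\kappa_n\xi\nu_k$. By \eqref{normal} and AS.2,
$f(x_k^+)\le f(x_k)+\kappa_g\theta_N\nu_k$. The claim follows because
$\rho\kappa_n\xi-\kappa_g\theta_N=\eta$.
\end{proof}

\subsection{Descent along the tangential step}

Here a single Taylor estimate serves for both $f$ and $c$.

\inbox{\begin{lemma}\label{l:tangential}\rm
Let $\ktan=(L_g+\rho L_J)\,\theta_T\big(\beta\theta_N+\frac12\theta_T\big)$.
For every $k\ge0$,
\[
\phi(x_{k+1})\le\phi(x_k^+)-\kappa_t\alpha_k\tau_k^2+\ktan\alpha_k^2\tau_k^2.
\]
\end{lemma}}

\begin{proof}
If \eqref{switch} fails, the two sides are equal. If it holds, then
$\|\sT\|\le\theta_T\alpha_k\tau_k$ and
$\|\sN\|\le\theta_N\oN{k}\le\beta\theta_N\alpha_k\tau_k$. Thus, for
$(F,L)=(f,L_g)$ and for $(F,L)=(c,L_J)$,
\begin{align*}
\|F(x_{k+1})-F(x_k^+)-F'(x_k)\sT\|
&=\left\|\int_0^1\big[F'(x_k^++t\sT)-F'(x_k)\big]\sT\,dt\right\|\\
&\le L\big(\|\sN\|+\tfrac12\|\sT\|\big)\|\sT\|\ \le\ Lr_k,
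\end{align*}
where $r_k=\theta_T(\beta\theta_N+\frac12\theta_T)\alpha_k^2\tau_k^2$. With
\eqref{tangential}, this gives
\[
f(x_{k+1})\le f(x_k^+)-\kappa_t\alpha_k\tau_k^2+L_gr_k
\quad\mbox{and}\quad
\|c_{k+1}\|\le\|c(x_k^+)\|+L_Jr_k.
\]
It remains to add $\rho$ times the second inequality to the first.
\end{proof}

\subsection{Telescoping}

Summing the two estimates bounds the AdaGrad denominator and the sum of the
$\nu_j$ simultaneously.

\inbox{\begin{lemma}\label{l:sum}\rm
Let $a=4\eta\ktan/\kappa_t$. For every $k\ge0$,
\begin{equation}\label{budget}
w_{k+1}+\frac{2}{\kappa_t}\sum_{j=0}^k\nu_j\ \le\ \kappa_T
\stackrel{\rm def}{=}
\frac{2(\phi(x_0)-\flow)}{\eta\kappa_t}+2\sqrt\varsigma
+a\left[\log\frac{a}{\sqrt\varsigma}-1\right].
\end{equation}
\end{lemma}}

\begin{proof}
From \eqref{w}, $w_j\le w_{j+1}$ and the inequality $\log t\le t-1$,
\[
\alpha_j\tau_j^2=\eta\,\frac{w_{j+1}^2-w_j^2}{w_{j+1}}\ge\eta(w_{j+1}-w_j),
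\qquad
\alpha_j^2\tau_j^2=\eta^2\left(1-\frac{w_j^2}{w_{j+1}^2}\right)
\le2\eta^2\log\frac{w_{j+1}}{w_j}.
\]
Lemmas~\ref{l:normal} and \ref{l:tangential} therefore yield
\[
\eta\kappa_t(w_{j+1}-w_j)+\eta\nu_j
\le\phi(x_j)-\phi(x_{j+1})+2\eta^2\ktan\log\frac{w_{j+1}}{w_j}.
\]
Sum over $j=0,\dots,k$, use $\phi(x_{k+1})\ge\flow$ and multiply by
$2/(\eta\kappa_t)$ to obtain
\[
2w_{k+1}+\frac{2}{\kappa_t}\sum_{j=0}^k\nu_j
\le\frac{2(\phi(x_0)-\flow)}{\eta\kappa_t}+2\sqrt\varsigma
+a\log\frac{w_{k+1}}{\sqrt\varsigma}.
\]
The last term is at most $w_{k+1}+a[\log(a/\sqrt\varsigma)-1]$. This is clear
if $a=0$, and is $\log t\le t-1$ at $t=w_{k+1}/a$ otherwise. Subtracting
$w_{k+1}$ gives \eqref{budget}.
\end{proof}

\subsection{Overall complexity}

Whatever its outcome, the switching test bounds both measures in terms of
either $\tau_j$ or $\nu_j$. This gives the main result.

\inbox{\begin{theorem}\label{t:main}\rm
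Under AS.0--AS.2 and AS.6--AS.9, the iterates of Algorithm~2.1 satisfy, for
every $k\ge0$,
\begin{equation}\label{rate}
\frac1{k+1}\sum_{j=0}^k\big(\oT{j}+\|c_j\|\big)
\le\frac{\kappa_T}{\sqrt{k+1}}
   \left(1+\frac{\beta\eta}{\xi\sqrt\varsigma}\right)
+\frac{\kappa_N}{k+1}
   \left(\frac1\xi+\frac{\kappa_T+\kappa_\omega}{\beta\eta}\right),
\end{equation}
where $\kappa_T$ is given by \eqref{budget} and
$\kappa_N=\frac12\kappa_t\kappa_T$.
\end{theorem}}

\begin{proof}
Denote by $A$ and $B$ the two expressions in parentheses on the right of
\eqref{rate}. Since $w_j\le w_{j+1}\le\kappa_T$ by \eqref{budget}, AS.9 gives
$\eta/(\kappa_T+\kappa_\omega)\le\alpha_j\le\eta/\sqrt\varsigma$. Using AS.8,
we then have
\[
\begin{array}{lll}
\oT{j}=\tau_j,&
\|c_j\|\le\dfrac{\beta\alpha_j\tau_j}{\xi}
       \le\dfrac{\beta\eta}{\xi\sqrt\varsigma}\,\tau_j
&\mbox{if \eqref{switch} holds at iteration $j$,}\\[3mm]
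\oT{j}<\dfrac{\nu_j}{\beta\alpha_j}
      \le\dfrac{\kappa_T+\kappa_\omega}{\beta\eta}\,\nu_j,\quad&
\|c_j\|\le\dfrac{\nu_j}{\xi}
&\mbox{if it fails.}
\end{array}
\]
In both cases, $\oT{j}+\|c_j\|\le A\tau_j+B\nu_j$. Now
$\sum_{j=0}^k\nu_j\le\kappa_N$ by \eqref{budget}, while the Cauchy--Schwarz
inequality, \eqref{w} and \eqref{budget} give
$\sum_{j=0}^k\tau_j\le\sqrt{k+1}\,w_{k+1}\le\sqrt{k+1}\,\kappa_T$. Summing
over $j$ and dividing by $k+1$ proves \eqref{rate}.
\end{proof}

In particular, $\mathcal{O}(\epsilon^{-2})$ iterations suffice to reach
$\oT{j}+\|c_j\|\le\epsilon$. The proof also shows that the sequence
$\{\oT{j}+\|c_j\|\}$ is square-summable, since $\{\tau_j\}$ and $\{\nu_j\}$
are, and hence that it tends to zero.

\section{Comparison with the original statement}\label{s:compare}

Nothing in this section is needed for Theorem~\ref{t:main}. Its purpose is to
check that the shorter proof loses nothing with respect to
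\cite[Theorem~3.12]{BGMT}.

\subsection{Assumptions}\label{ss:ass}

\begin{enumerate}
\item The assumptions of \cite{BGMT} are stated on the positive orthant and
applied at every iterate, so the iterates are understood to be nonnegative.
This is the case $\X=\{x\ge0\}$ of our setting. Nonnegativity is automatic if
no iteration takes both steps. When both are taken, it does not follow from
$x_k+\sN\ge0$ and $x_k+\sT\ge0$, but can be enforced by requiring
$x_k^++\sT\ge0$ in Step~3. Section~\ref{s:proof} covers either version, as it
does not use the sign conditions.

\item We have dropped AS.3 ($\|c\|\le\kappa_c$), AS.4 ($\|J\|\le\kappa_J$) and
AS.5 (the singular values of $J$ are at least $\sigma_0>0$), together with the
upper bound on $\omega_N$ and the condition $\kappa_g\ge\eta\beta$. We also
allow $\eta>1$, whereas the proof of \cite[Lemma~3.7]{BGMT} uses $\eta\le1$.
The only remaining nondegeneracy condition on the constraints is AS.8.

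\item AS.3 and AS.5 cannot in fact hold together on the whole orthant. Take a
closed ball of centre $y$ and radius $R$ in the orthant. By AS.3, the function
$e_1^Tc(x)+3\kappa_c\|x-y\|^2/R^2$ is larger on the boundary than at $y$, and
so has an interior minimizer $z$. At this point
$\sigma_0\le\|J(z)^Te_1\|\le6\kappa_c/R$, which is false for large $R$. For
the comparison below to have content, we therefore read the assumptions of
\cite{BGMT} on a convex set $\X$ containing the points $x_k$ and $x_k^+$.
\end{enumerate}

\subsection{Constants}

We mark the constants of \cite{BGMT} with a bar; they are recalled in the
appendix. After two corrections, the upper bound of \cite[Theorem~3.12]{BGMT}
is
\begin{equation}\label{old}
\frac{\bar\kappa_T}{\xi\sqrt{k+1}}
\left(1+\frac{\beta\eta}{\sqrt\varsigma}\right)
+\frac{\bar\kappa_N}{\xi(k+1)}
\left(1+\frac{\bar\kappa_T+\kappa_\omega}{\beta\eta}\right).
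\end{equation}
First, the Taylor remainder of $c$ in \cite[Lemma~3.5]{BGMT} is governed by
$L_J$, not by the Lipschitz constant $L_c$ of $c$. Second, the printed bound
lacks the term $\kappa_\omega$, because the proof of \cite[Lemma~3.11]{BGMT}
omits $\oT{k}^2$ from the denominator of $\alpha_k$. Both corrections agree
with the corresponding statements for equality constraints in
\cite[Lemmas~3.4 and 3.9]{GT25}.

The term $\kappa_\omega$ cannot be left out. Take $n=m=1$, $\X=[0,3]$, $f=0$,
$c(x)=x-1$, $\omega_N=|c|$, $\omega_T=M|c|$, $\beta=\eta=1$ and $x_0=3$. Then
\eqref{switch} fails at $k=0$, and the admissible step $s_{N,0}=-2$ reaches
the solution, where the iterates remain. In the printed bound, $\kappa_\omega$
occurs only multiplied by Lipschitz constants that vanish here. That bound is
thus independent of $M$, although $\oT{0}+\|c_0\|=2M+2$.

\inbox{\begin{lemma}\label{l:compare}\rm
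If AS.0--AS.9 of \cite{BGMT} hold on $\X$ and $\eta\le1$, then
$\kappa_T\le\bar\kappa_T$ and $\kappa_N\le\bar\kappa_N$. Consequently, the
right-hand side of \eqref{rate} does not exceed \eqref{old}.
\end{lemma}}

\noindent The verification is in the appendix.

\section{Conclusions and perspectives}\label{s:concl}

The complexity bound for ADIC follows from the behaviour of $f+\rho\|c\|$
along its two types of step. No multiplier estimate is needed, and the
assumptions that served to control one, including the full rank of the
Jacobian, can be removed.

Assumption AS.8 is still used in an essential way, since it turns the decrease
of $\|c\|^2$ into a decrease of $\|c\|$ proportional to the length of the
normal step. It would be interesting to know what rate can be guaranteed for
$\oT{k}+\oN{k}$ without it, when the iterates may approach an infeasible
stationary point.

\appendix
\section*{Proof of Lemma~\ref{l:compare}}

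In \cite{BGMT}, $\kappa_\lambda$ is a bound on $\|\widehat\lambda\|$,
$L_\lambda$ is a Lipschitz constant of $\widehat\lambda$ and
$L_L=L_g+\kappa_\lambda L_J$. Let $h(u)=u(\log u-1)$. With $\psi$ as in
\eqref{psi}, $\rho$ as in \eqref{phi} and the first correction made, the
constants of that paper are
\begin{align*}
\bar\rho&=\rho+\frac{\kappa_cL_\lambda\theta_N
  +(\frac12L_L+L_\lambda L_c)\theta_N^2\kappa_\omega}{\kappa_n\xi},\\
\bktan&=(L_L+\bar\rho L_J)\,\theta_T\big(\beta\theta_N+\tfrac12\theta_T\big)
  +\theta_TL_\lambda\big(\beta\theta_N\kappa_J+\beta/\xi+\theta_TL_c\big),\\
\bkgap&=\frac{1+\psi(x_0)+\kappa_c\kappa_\lambda+\bar\rho\kappa_c-\flow}
  {\eta\kappa_t\sqrt\varsigma},\\
\bar\kappa_T&=\sqrt\varsigma\,\big[2\bkgap+h(\bar u)\big]
  \quad\mbox{with}\quad \bar u=\frac{4\bktan}{\kappa_t\sqrt\varsigma},\\
\bar\kappa_N&=\bkgap+\bktan\log\big(1+\bar\kappa_T^2/\varsigma\big).
\end{align*}
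Set $D=(\phi(x_0)-\flow)/(\eta\kappa_t\sqrt\varsigma)\ge0$ and
$u=a/\sqrt\varsigma$, so that $\kappa_T=\sqrt\varsigma\,[2D+2+h(u)]$.

Since $\bar\rho\ge\rho$ and $L_L\ge L_g$, we have $\bktan\ge\ktan$, and hence
$u\le\bar u$ because $\eta\le1$. The function $h$ maps $[0,1]$ into $[-1,0]$
and increases on $[1,\infty)$, so $h(u)\le h(\bar u)+1$. Moreover,
$\psi(x_0)+\kappa_c\kappa_\lambda\ge\phi(x_0)$ and
$\eta\kappa_t\sqrt\varsigma\le\frac12$ give $\bkgap\ge D+2$. Therefore
\[
\kappa_T\le\sqrt\varsigma\,\big[2D+3+h(\bar u)\big]\le\bar\kappa_T.
\]
Next, the convex function $h$ lies above its tangent at $e$, so
$\bar\kappa_T/\sqrt\varsigma\ge4+(\bar u-e)\ge\bar u$. It follows that
\[
\kappa_N\le\tfrac12\kappa_t\bar\kappa_T
=\kappa_t\sqrt\varsigma\,\bkgap+2\bktan(\log\bar u-1)
\le\bkgap+\bktan\log\big(\bar\kappa_T^2/\varsigma\big)
\le\bar\kappa_N.
\]
The last claim of the lemma results from these two bounds and $\xi\le1$.
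\hfill$\Box$

\end{document}
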